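# The Worst-Case Cost of Causal Scalar Weighting in Parameter Estimation under Finite Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-based estimator of Chen, Na and Huang converges under finite excitation, and two time-varying scalars, a forgetting factor and a weight, keep its matrices bounded. We ask how robust to bounded disturbances any choice of these two factors can make it. The original factors are first shown to allow unbounded drift. We then design factors under which the error is bounded for every bounded, Lipschitz, finitely exciting regressor. Their ultimate error is at most $(\frac12+o(1))\sqrt K$ times the radius of information as $K\to\infty$, where $K$ is a log-volume bound on how far the excitation exceeds a known minimum level. For $n\ge3$ parameters, no deterministic causal choice of the two factors improves the constant $\frac12$, even with unlimited memory and access to the measured output. For regressors of large dynamic range $R$, the optimal ratio therefore lies asymptotically between $\sqrt{(n-2)\ln R/2}$ and $\sqrt{n\ln R/2}$.

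**Index Terms:** Adaptive parameter estimation, finite excitation, time-varying factors, bounded disturbances, fundamental limits.

## I. Introduction

Classical adaptive estimators owe both their exponential convergence and their robustness to persistent excitation (PE) [2], [3]. Estimators with memory need only finite excitation (FE) to converge. Examples are the composite law of [4], the least-squares scheme of [5] and the Newton-based estimator (NBE) of Chen, Na and Huang [1]. The NBE tracks a weighted least-squares estimate. A forgetting factor $l$ discounts the old data, and a weight $\ell$ scales the new data.

Robustness under FE is less well understood. Boundedness alone can be enforced by freezing the memory. The residual of the directional forgetting scheme in [6] is shown to be bounded under PE on a fixed subspace, and the hybrid estimator in [7] has a noise bound under FE when it is restricted to a single update. These bounds are not compared with the smallest error that the data permit, which is the radius of information of set-membership estimation [8]. Weighted least squares can approach that benchmark. Suitable weights place its estimate in the membership set [9], and an optimal design [10] loses at most a factor $\sqrt n$. An optimal design, however, is computed from the complete record.

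The closest causal results come from streaming geometry. Woodruff and Yasuda [11] retain a sample when its leverage is large, and Makarychev, Manoj and Ovsiankin [12] enlarge an ellipsoid when a sample leaves it. Both approximate the convex hull of the samples within a factor of order $\sqrt{n\log(\text{conditioning})}$. Their lower bounds concern storage and the approximation of John's ellipsoid. A square-root-logarithmic lower bound is also known for online matrix factorization [13]. None of these results decides whether causal weighting must lose estimation accuracy.

This paper treats the rule generating $(l,\ell)$ as the unknown and finds the best achievable robustness to leading order. There are three results.

1. With the factors of [1], a bounded disturbance can drive the error to infinity under FE. Thus [1, Theorem 5] needs an additional assumption.
2. For bounded Lipschitz regressors, new factors give exponential convergence and a bounded disturbance response under FE. When a minimum excitation level is known, they can be tuned to lose at most a factor $(\frac12+o(1))\sqrt K$, with $K$ defined in Section II. The order $\sqrt K$ is the one suggested by [11], [12]. The constant $\frac12$ is obtained by computing the leverage from a second, shorter memory.
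3. For $n\ge3$, every deterministic causal rule loses at least $(\frac12-o(1))\sqrt K$. To our knowledge, no lower bound growing with the excitation was known for this problem.

Section II formulates the problem and gives the drift example. Section III constructs the factors, Section IV studies convergence, and Section V proves the matching bounds. Section VI evaluates them, and Section VII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, and $A\ge B$ means that $A-B$ is positive semi-definite. The coordinate vectors of $\mathbb R^n$ are $\mathbf e_1,\dots,\mathbf e_n$, its unit ball is $\mathbb B$, and $x_+=\max\{x,0\}$. The Moore–Penrose inverse of $A$ is $A^\dagger$.

## II. Problem Formulation and Preliminaries

### A. Problem formulation

Passing the system $\dot x=\varphi+\Phi\Theta+\Delta$ through the filter $1/(\kappa s+1)$ gives a linear regression [1]. We omit the subscript on the filtered signals and write it as

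$$\mathcal Y=\Phi\Theta+\Delta,\qquad \Phi(t)\in\mathbb R^{q\times n},\qquad \|\Delta(t)\|\le\delta,\qquad t\ge0. \tag{1}$$

Throughout, $\Delta$ is continuous, and $\Phi$ is bounded and Lipschitz with $\Phi(0)=0$. The filter guarantees these properties when its inputs are bounded.

The NBE is

$$
\begin{aligned}
\dot{\mathcal M}&=-l\mathcal M+\ell\Phi^\top\Phi, &\dot{\mathcal N}&=-l\mathcal N+\ell\Phi^\top\mathcal Y,\\
\dot\Gamma&=l\Gamma-\ell\Gamma\Phi^\top\Phi\Gamma, &\dot{\hat\Theta}&=\Gamma(\mathcal N-\mathcal M\hat\Theta),
\end{aligned}\tag{2}
$$

with $\mathcal M(0)=0$, $\mathcal N(0)=0$ and $\Gamma(0)=k_0I$. Put $z(t)=e^{-\int_0^tl}$ and $\tilde\Theta=\Theta-\hat\Theta$. Then

$$\Gamma^{-1}=\frac z{k_0}I+\mathcal M,\qquad \dot{\tilde\Theta}=-\Gamma(\mathcal M\tilde\Theta+\Lambda),\qquad \Lambda(t)=\int_0^t\frac{z(t)}{z(\sigma)}\,\ell\,\Phi^\top\Delta\,d\sigma. \tag{3}$$

In particular, $\Gamma\mathcal M$ is symmetric and $0\le\Gamma\mathcal M\le I$.

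**Definition 1:** A *factor rule* consists of a constant $k_0>0$ and a deterministic map from the data $(\Phi,\mathcal Y)$ to nonnegative, locally integrable functions $(l,\ell)$. The map must be causal: for each $t$, the factors on $[0,t]$ depend only on the data on $[0,t]$.

A rule may use unlimited memory and computation, and it may know $\delta$.

**Definition 2:** The regressor is *FE* if $\int_t^{t+T}\Phi^\top\Phi\ge\alpha I$ for some $t\ge0$ and $\alpha,T>0$. It is *$\alpha$-PE with window $T$* if this holds for every $t\ge0$. Its *excitation level* and *uncertainty set* are

$$\rho(t)=\min_{\|v\|=1}\max_{s\le t}\|\Phi(s)v\|,\qquad \rho=\lim_{t\to\infty}\rho(t),\qquad \mathcal B=\{v:\|\Phi(t)v\|\le1\ \ \forall t\}.$$

By Dini's theorem, $\rho=\min_{\|v\|=1}\sup_t\|\Phi(t)v\|$. Hence FE is equivalent to $\rho>0$, and in that case $1/\rho$ is the largest norm of a point of $\mathcal B$.

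**Remark 1:** For $v\in\mathcal B$, both parameters $\pm\delta v$ are compatible with $\mathcal Y\equiv0$. No estimator can therefore guarantee an error below $\delta/\rho$. Conversely, any estimate compatible with all the data on $[0,t]$ has error at most $2\delta/\rho(t)$. Up to this factor of two, $\delta/\rho$ is the radius of information [8], and we call it by that name.

**Definition 3:** Fix $\rho_0>0$. For $K\ge0$, let $\mathcal F(K)$ be the class of regressors with

$$\rho\ge\rho_0,\qquad \operatorname{vol}\mathcal B\ge e^{-K/2}\operatorname{vol}(\rho_0^{-1}\mathbb B).$$

For fixed $q\ge1$ and $\delta>0$, and with $\hat\Theta(0)=0$, the *optimal robustness ratio* is

$$G_n(K)=\inf_{\text{factor rules}}\ \sup_{\Phi\in\mathcal F(K),\,\Theta,\,\Delta}\ \frac\rho\delta\,\limsup_{t\to\infty}\|\tilde\Theta(t)\|. \tag{4}$$

The condition $\rho\ge\rho_0$ places $\mathcal B$ inside the ball $\rho_0^{-1}\mathbb B$, and $K$ limits how much smaller than this ball it is. We say that $\Phi$ has *dynamic range at most $R$* if $\rho\ge\rho_0$ and $\|\Phi\|\le R\rho_0$. Such a regressor belongs to $\mathcal F(2n\ln R)$.

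### B. Preliminary results and motivations

The factors of [1] are

$$l=l_0\bigl(1-\|\Gamma\|/\bar\gamma\bigr),\qquad \ell=\ell_0\bigl(1-\|\mathcal M\|/\bar m\bigr), \tag{5}$$

with $l_0,\ell_0,\bar m>0$ and $\bar\gamma>k_0$. They bound $\Gamma$ and $\mathcal M$. The robustness argument in [1] also takes $\Lambda$ to be bounded, and this can fail.

**Theorem 1:** Let $q=n$, $\Phi=\phi I$ and $\Delta=d\,\mathbf e_1$. Suppose that $\phi\ge0$ belongs to $L^2\setminus L^1$, and that $0\le d(t)\to\delta>0$. Then $\Phi$ is FE, but $\|\tilde\Theta(t)\|\to\infty$ for every tuning of (5).

*Proof:* Write $\mathcal M=mI$ and $\Gamma^{-1}=pI$. As long as both factors are positive,

$$\dot p=-l_0(p-\bar\gamma^{-1})+\ell\phi^2,\qquad \frac d{dt}(\bar m-m)\ge-\frac{\ell_0\phi^2}{\bar m}(\bar m-m).$$

Hence they remain positive, and $\ell\ge\ell_0\exp(-\ell_0\|\phi\|_{L^2}^2/\bar m)$.

Put $\bar p=p(0)+\ell_0\|\phi\|_{L^2}^2$. Integrating $\dot p=-lp+\ell\phi^2$ and using $p\ge\bar\gamma^{-1}$ gives $p\le\bar p$ and $\int_0^\infty l\le\bar\gamma\bar p$. So both $z$ and $\ell$ are bounded away from zero. By (3), $\Lambda_1(t)$ is at least a positive multiple of $\int_0^t\phi(\sigma)d(\sigma)\,d\sigma$, which diverges.

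Finally, $y=-\tilde\Theta_1$ satisfies $\dot y=-(m/p)y+\Lambda_1/p$ with $0\le m/p\le1$. For $t\ge1$ this yields

$$y(t)\ge-|y(0)|+\frac1{e\bar p}\int_{t-1}^t\Lambda_1\longrightarrow\infty.\qquad\blacksquare$$

For instance, $\phi$ and $d$ may be the filtered versions of $(1+t)^{-2/3}$ and of a constant bias.

**Remark 2:** Weights chosen in hindsight behave much better. By the Kiefer–Wolfowitz theorem [10], a compact spanning subset of $\mathbb R^n$ carries a probability measure whose moment matrix $M$ satisfies $p^\top M^{-1}p\le n$ on that set. For $q=1$, apply this to the closure of the range of $\Phi^\top$. The resulting least-squares error $\xi$ satisfies $\xi^\top M\xi\le\delta^2$, and hence $\|\xi\|\le\sqrt n\,\delta/\rho$. The growth with $K$ in Table I is therefore a cost of causality.

**Table I.** Worst-case ultimate error on $\mathcal F(K)$, in units of $\delta/\rho$

| Estimator | Ratio |
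|---|---|
| Set-membership estimate using all data | between $1$ and $2$ |
| Least squares with weights chosen in hindsight ($q=1$) | at most $\sqrt n$ |
| NBE with the factors (5) ($q=n$) | $\infty$ |
| NBE with any factor rule ($n\ge3$) | at least $(\frac12-o(1))\sqrt K$ |
| NBE with the factors of Section III, suitably tuned | at most $(\frac12+o(1))\sqrt K$ |

## III. Factor Design under Finite Excitation

The drift in Theorem 1 occurs because an unbounded total weight is given to data that carry almost no new information. We therefore let the weight respond to the leverage of the current regressor, as in [11].

Choose $0<\varepsilon<1/(n+1)$, $r>0$, $\rho_1\in[2r,\infty]$ and $l_0,\ell_0>0$. Set $k_0=r^{-2}$ and $\eta=1-(n+1)\varepsilon$. Introduce an auxiliary matrix $Q$ by

$$\dot Q=-(l+\varepsilon g)Q+g\,\Phi^\top\Phi,\qquad Q(0)=r^2I, \tag{6}$$

$$\tau=\operatorname{tr}(\Phi Q^{-1}\Phi^\top),\qquad g=\ell_0\frac{(\tau-1+\varepsilon)_+}{1-\tau}. \tag{7}$$

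The proposed factors are

$$l=l_0\bigl(1-\rho_1^2\|Q^{-1}\|\bigr)_+,\qquad \ell=g+e^{-t}, \tag{8}$$

where $\rho_1=\infty$ means $l\equiv0$.

**Remark 3:** The gain $g$ vanishes unless the leverage $\tau$ is close to one. Its denominator keeps $\tau$ below one, in the manner of funnel control [14]. The factor $l$ is the bounded-gain forgetting factor [3] applied to $Q$. The term $e^{-t}$ preserves convergence for regressors too weak to activate $g$. The term $\varepsilon g$ makes $Q$ forget faster than $\mathcal M$, which will produce the constant $\frac12$.

Define

$$W(t)=\int_0^t\frac{z(t)}{z(\sigma)}g(\sigma)\,d\sigma,\qquad D=\ln\det(Q/r^2),\qquad \bar D=\sup_tD(t).$$

**Lemma 1:** The solution of (6)–(8) exists for all $t\ge0$. The signals $Q$, $Q^{-1}$ and $g$ are bounded, and $\Phi^\top\Phi\le Q$. Moreover, for all $v\in\mathbb R^n$,

$$v^\top Qv\le\max\Bigl\{r^2\|v\|^2,\ \varepsilon^{-1}\sup_s\|\Phi(s)v\|^2\Bigr\}, \tag{9}$$

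$$\dot D\ge-nl+\eta g,\qquad 0\le\eta W\le D. \tag{10}$$

*Proof:* Since $\tau(0)=0$, there is a unique maximal solution in the region $\{Q>0,\ \tau<1\}$. Along it,

$$\frac d{dt}v^\top Qv\le g\bigl(\|\Phi v\|^2-\varepsilon v^\top Qv\bigr),$$

which gives (9).

Next, $\dot D=-nl+g(\tau-n\varepsilon)$, and $\tau>1-\varepsilon$ whenever $g>0$. This is the first part of (10). Whenever $l>0$, we have $Q\ge\rho_1^2I\ge4r^2I$, and so $D\ge n$. Consequently,

$$\frac d{dt}(\eta W-D)\le-l(\eta W-n)\le-l(\eta W-D).$$

As $W(0)=D(0)=0$, the second part of (10) follows.

In particular, $\det Q\ge r^{2n}$, so (9) also bounds $Q^{-1}$. The matrix $S=\Phi Q^{-1}\Phi^\top$ has rank at most $n$, and hence $\operatorname{tr}S^2\ge\tau^2/n$. For some constant $C$ and almost every $t$,

$$\dot\tau=2\operatorname{tr}(\dot\Phi Q^{-1}\Phi^\top)+(l+\varepsilon g)\tau-g\operatorname{tr}S^2\le C-\frac{(1-\varepsilon)\eta}{n}\,g.$$

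Since $g\to\infty$ as $\tau\to1$, the leverage stays below a constant smaller than one. Thus $g$ is bounded and the solution is global. Finally, $\tau<1$ implies $\Phi^\top\Phi\le Q$. ∎

**Lemma 2:** Let $\rho_*(t)=\min\{\rho(t),\rho_1\}$. For every $t$ and $v$ there is $s\le t$ such that

$$z(s)=z(t),\qquad v^\top Q(s)v\ge\rho_*(t)^2\|v\|^2. \tag{11}$$

Furthermore, $\Gamma^{-1}(t)\ge\max\{r,\rho_*(t)\}^2I$.

*Proof:* If $l$ vanishes on $[0,t]$, choose $s\le t$ maximizing $\|\Phi(s)v\|$ and use $\Phi^\top\Phi\le Q$. Otherwise, choose $s=\sup\{\sigma\le t:l(\sigma)>0\}$. By continuity, $Q(s)\ge\rho_1^2I$. This proves (11).

The difference $E=\Gamma^{-1}-Q$ satisfies $E(0)=0$ and $\dot E=-lE+\varepsilon gQ+e^{-t}\Phi^\top\Phi$, so $E\ge0$. Since $\Gamma^{-1}$ is nondecreasing on $[s,t]$, we obtain $\Gamma^{-1}(t)\ge Q(s)$. Together with (11), this gives $\Gamma^{-1}(t)\ge\rho_*(t)^2I$. The bound by $r^2I$ follows from $\Gamma^{-1}(t)\ge\Gamma^{-1}(0)$ in the first case and from $\rho_1>r$ in the second. ∎

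**Corollary 1:** The signals $l,\ell,\Gamma,\mathcal M,\mathcal N$ and $\Lambda$ are bounded, with no excitation assumption.

*Proof:* Lemmas 1 and 2 bound the first three. The others are weighted integrals of bounded signals, and by (10) their total weight satisfies

$$\int_0^t\frac{z(t)}{z(\sigma)}\ell(\sigma)\,d\sigma\le1+W(t)\le1+\bar D/\eta.\qquad\blacksquare\tag{12}$$

## IV. Convergence Analysis

The new factors retain the convergence properties of [1] and exclude drift.

**Theorem 2:** For the NBE (2) with (6)–(8):

1. If $\Delta=0$, then $\|\tilde\Theta\|$ is nonincreasing.
2. If $\Phi$ is FE and $\rho(t_1)>0$, there are $\beta_1,C>0$, independent of $\Theta$ and $\Delta$, such that
$$\|\tilde\Theta(t)\|\le e^{-\beta_1(t-t_1)}\|\tilde\Theta(t_1)\|+C\delta,\qquad t\ge t_1.$$
3. If $\Phi$ is $\alpha$-PE with window $T$ and $\alpha/T>\rho_1^2$, there are $\varpi,C'>0$ such that $z(t)/z(s)\le C'e^{-\varpi(t-s)}$ for all $t\ge s$.

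*Proof:* 1) This follows from (3) and $\Gamma\mathcal M\ge0$.

2) The matrix $\mathcal M/z$ is nondecreasing. It is positive definite at $t_1$, because $\ell>0$ and $\Phi$ is continuous. Hence

$$\Gamma\mathcal M=(r^2I+\mathcal M/z)^{-1}\mathcal M/z\ge\beta_1I,\qquad t\ge t_1,$$

for some $\beta_1>0$. By Lemma 2 and (12), $\|\Gamma\Lambda\|\le r^{-2}(1+\bar D/\eta)\,\delta\sup_t\|\Phi\|$. Variation of constants in (3) gives the claim.

3) Take any window of length $T$, and let $A$ be the integral of $l+g$ over it. For each unit vector $v$, the window contains a time at which $v^\top Qv\ge\|\Phi v\|^2\ge\alpha/T$. Also, (6) and $\Phi^\top\Phi\le Q$ give $|\frac d{dt}\ln v^\top Qv|\le l+g$. Thus $Q\ge e^{-A}(\alpha/T)I$ on the whole window, and (8) yields

$$A\ge l_0T\bigl(1-e^A\rho_1^2T/\alpha\bigr).$$

This inequality fails for $A$ near zero. So $A\ge A_0$ for some $A_0>0$ independent of the window. By (10), $\eta\int_s^tg\le n\int_s^tl+\bar D$. Summing over consecutive windows gives

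$$\Bigl(1+\frac n\eta\Bigr)\int_s^tl\ge A_0\Bigl(\frac{t-s}T-1\Bigr)-\frac{\bar D}\eta.\qquad\blacksquare$$

**Remark 4:** Part 3 shows that the estimator stays alert under sufficiently strong PE. A parameter jump at time $s$ adds $\frac{z(t)}{z(s)}\mathcal M(s)(\Theta_{\rm old}-\Theta_{\rm new})$ to $\Lambda$, and this term decays exponentially.

## V. Robustness Analysis

### A. Error bound for the proposed factors

**Theorem 3:** Consider the NBE (2) with (6)–(8). Suppose that $\rho_*:=\rho_*(t_1)>r$, and put

$$\beta=1-\frac{r^2}{\rho_*^2},\qquad L=\frac12\Bigl(\sqrt{1+\bar D/\eta}+\frac1{\sqrt\varepsilon}\Bigr).$$

Then, for $t\ge t_1$,

$$\|\tilde\Theta(t)\|\le e^{-\beta(t-t_1)}\|\tilde\Theta(t_1)\|+\frac{L}{\beta^{3/2}}\,\frac\delta{\rho_*}. \tag{13}$$

If $\Phi\in\mathcal F(K)$ and $r^2=\varepsilon\rho_0^2$, then

$$\bar D\le K+2n\ln(1/\varepsilon). \tag{14}$$

*Proof:* Fix $t\ge t_1$, and let $\xi=\mathcal M(t)^{-1}\Lambda(t)$. Work in the Hilbert space of $\mathbb R^q$-valued functions on $[0,t]$ with inner product

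$$\langle f_1,f_2\rangle=\int_0^t\omega\,f_1^\top f_2\,d\sigma,\qquad \omega(\sigma)=\ell(\sigma)\frac{z(t)}{z(\sigma)}.$$

Let $\Pi$ be the orthogonal projection onto $\{\Phi(\cdot)v:v\in\mathbb R^n\}$. The normal equations $\mathcal M\xi=\Lambda$ say that $\Pi\Delta=\Phi\xi$.

Choose $s$ from Lemma 2 with $v=\xi$. Solving (6) gives

$$Q(s)\le r^2I+\int_0^t\nu\,\Phi^\top\Phi\,d\sigma,$$

where $\nu(\sigma)=g(\sigma)e^{-\int_\sigma^s(l+\varepsilon g)}$ for $\sigma\le s$ and $\nu(\sigma)=0$ otherwise. Since $z(s)=z(t)$ and $g\le\ell$, we have $\nu\le\omega$. The additional forgetting in (6) gives $\int_0^t\nu\le1/\varepsilon$.

Let $A^2=\int_0^t\nu\|\Phi\xi\|^2$ and $f=(\nu/\omega)\Phi\xi$. Then

$$\langle f,f\rangle\le A^2,\qquad \langle f,\Delta\rangle\le\delta\int_0^t\nu\|\Phi\xi\|\le\frac{\delta A}{\sqrt\varepsilon}.$$

By (12), $\langle\Delta,\Delta\rangle\le\delta^2(1+\bar D/\eta)$. The reflection $2\Pi-I$ is an isometry, which is the observation behind Buzano's inequality [15]. Therefore,

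$$A^2=\langle f,\Pi\Delta\rangle=\tfrac12\langle f,(2\Pi-I)\Delta\rangle+\tfrac12\langle f,\Delta\rangle\le AL\delta. \tag{15}$$

Combining (11) and (15), we obtain

$$\rho_*^2\|\xi\|^2\le\xi^\top Q(s)\xi\le r^2\|\xi\|^2+L^2\delta^2,$$

that is, $\|\xi\|\le L\delta/(\sqrt\beta\rho_*)$.

Now (3) reads $\dot{\tilde\Theta}=-\Gamma\mathcal M(\tilde\Theta+\xi)$. Since $\Gamma\mathcal M=I-r^2z\Gamma$, Lemma 2 gives $\beta I\le\Gamma\mathcal M\le I$. Variation of constants proves (13).

For (14), take $v\in\mathcal B$. Then $r^2\|v\|^2\le\varepsilon$, so (9) gives $v^\top Qv\le1/\varepsilon$. Comparing the volume of $\mathcal B$ with that of this ellipsoid yields $e^{-K/2}\rho_0^{-n}\le\varepsilon^{-n/2}(\det Q)^{-1/2}$, which is (14). ∎

**Remark 5:** Applying the Cauchy–Schwarz inequality directly to $\langle f,\Pi\Delta\rangle$ would give the leading term $\sqrt K$. The short memory of $Q$ makes $f$ almost orthogonal to every bounded disturbance when $K$ is large, and (15) then halves this term.

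### B. A lower bound for all factor rules

**Theorem 4:** Let $n\ge3$, $q\ge1$ and $c\ge3$. For every factor rule there are a parameter $\Theta$ and smooth, compactly supported signals $\Phi$ and $\Delta$ such that

$$\|\Delta\|\le\delta,\qquad \Phi\in\mathcal F\bigl(c^2+9n\ln(nc)\bigr),\qquad 2\ln\frac{\sup_t\|\Phi\|}{\rho_0}\le\frac{c^2}{n-2}+15\ln(nc), \tag{16}$$

and the NBE with $\hat\Theta(0)=0$ satisfies

$$\lim_{t\to\infty}\|\tilde\Theta(t)\|\ge\frac c2\,\frac\delta{\rho_0}.$$

*Proof:* By scaling, take $\rho_0=\delta=1$. Set $\Theta=c\,\mathbf e_1$. We first excite $\Theta_1$ so weakly that the disturbance hides it, while the data on another parameter lose their share of the total weight. A last measurement then couples the two parameters.

*Step 1: Pulses.* Fix a smooth function $h$ supported in $(0,1)$ with $0\le h\le1$ and $\max h=1$. A *pulse* $(p,d)\in\mathbb R^n\times[-1,1]$ starting at time $i$ sets the first row of $\Phi$ to $h(t-i)p^\top$ and the first entry of $\Delta$ to $h(t-i)d$. All other entries are zero, and pulses occupy consecutive unit intervals.

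Put $\bar{\mathcal M}=\mathcal M/z$ and $\bar{\mathcal N}=\mathcal N/z$. A pulse adds $wpp^\top$ to $\bar{\mathcal M}$ and $wp(p^\top\Theta+d)$ to $\bar{\mathcal N}$, where

$$w=\int_i^{i+1}h(t-i)^2\,\frac{\ell(t)}{z(t)}\,dt\ge0.$$

By causality, $w$ is determined by this pulse and the preceding ones. Each pulse may therefore be chosen according to the earlier weights.

Always $\bar{\mathcal N}\in\operatorname{range}\bar{\mathcal M}$, and

$$\dot{\hat\Theta}=(k_0^{-1}I+\bar{\mathcal M})^{-1}(\bar{\mathcal N}-\bar{\mathcal M}\hat\Theta).$$

So $\hat\Theta$ remains in the nondecreasing subspace $\operatorname{range}\bar{\mathcal M}$. After the last pulse, $\bar{\mathcal M}$ and $\bar{\mathcal N}$ are constant, and hence

$$\hat\Theta(\infty)=\bar{\mathcal M}^\dagger\bar{\mathcal N}=\lim_{\mu\downarrow0}(\bar{\mathcal M}+\mu I)^{-1}\bar{\mathcal N}. \tag{17}$$

*Step 2: The first phase.* Define

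$$\lambda=e^{-1/c^2},\qquad a_k=4\sqrt{nc}\,\lambda^{-k/2},\qquad m=\bigl\lceil c^2\bigl(c^2+4+6(n-1)\ln c\bigr)\bigr\rceil.$$

For $j\in\{2,\dots,n\}$, pulse number $k=0,1,\dots$ of channel $j$ is $(c^{-1}\mathbf e_1+a_k\mathbf e_j,\,-1)$. It produces $\mathcal Y=0$. Denote its weight by $w_{j,k}$, and define the *score* of the channel after this pulse by

$$y_{j,0}=w_{j,0},\qquad y_{j,k}=\lambda y_{j,k-1}+w_{j,k}.$$

Thus $\bar{\mathcal M}_{jj}=a_k^2y_{j,k}$ until the next pulse of that channel.

First send pulse $0$ of each channel. Then repeat the following $m$ times. Set aside one channel with the smallest current score. Among the other $n-2$ channels, choose one with the fewest pulses and send its next pulse.

Let $m_j$ be the last index used in channel $j$, and let $b_j=a_{m_j}$. Then

$$\sum_jm_j=m,\qquad m_j\le\frac m{n-2}+1. \tag{18}$$

The smallest current score never increases, because a channel attaining it is left untouched. Hence its final value $y_*$ is a lower bound for every $y_{j,k}$. For $0\le k\le m_j$, it follows that

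$$\sum_{i=0}^kw_{j,i}=y_{j,k}+(1-\lambda)\sum_{i<k}y_{j,i}\ge(1-\lambda)(k+1)y_*. \tag{19}$$

At the end of this phase, $\bar{\mathcal N}=0$. Denote the value of $\bar{\mathcal M}$ by $M_0$.

*Step 3: Some channel has too little weight.* For $\mu>0$, let $P=(M_0+\mu I)^{-1}$. We claim that

$$b_j^2P_{jj}\ge P_{11}\quad\text{for some }j\ge2. \tag{20}$$

Suppose not, and put $x=P\mathbf e_1/P_{11}$. Then $x_1=1$, and $x_j^2\le P_{jj}/P_{11}<b_j^{-2}$ for all $j\ge2$.

Let $J=\lceil6c^2\ln c\rceil$. If $k\le m_j-J$, then $|a_kx_j|\le\lambda^{J/2}\le c^{-3}$, and so

$$(c^{-1}\mathbf e_1+a_k\mathbf e_j)^\top x\ge c^{-1}(1-c^{-2}).$$

The number of such pulses is at least $m-(n-1)(J-1)\ge c^2(c^2+4)$. Keep only these pulses in $x^\top M_0x$, and use (19) together with $1-\lambda\ge c^{-2}(1-\frac12c^{-2})$. This gives

$$x^\top M_0x\ge(1-c^{-2})^2\bigl(1-\tfrac12c^{-2}\bigr)(1+4c^{-2})\,y_*\ge\bigl(1-\tfrac52c^{-2}\bigr)(1+4c^{-2})\,y_*\ge y_*,$$

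where the last step uses $c\ge3$. Therefore $1/P_{11}=x^\top(M_0+\mu I)x\ge y_*+\mu$.

Now take a channel $j$ whose final score is $y_*$. Since $P_{jj}\ge1/(P^{-1})_{jj}$ and $b_j\ge1$,

$$b_j^2P_{jj}\ge\frac{b_j^2}{b_j^2y_*+\mu}\ge\frac1{y_*+\mu}\ge P_{11}.$$

This contradiction proves (20). There are finitely many channels, so one index $j$ satisfies (20) along a sequence $\mu\downarrow0$. Fix this $j$.

*Step 4: The last pulse.* Send $(u,0)$ with $u=2c(\mathbf e_1-b_j\mathbf e_j)$, and let $w$ be its weight. Along the chosen sequence,

$$2u_1(Pu)_1=u^\top Pu+4c^2(P_{11}-b_j^2P_{jj})\le u^\top Pu.$$

The final memory is $\bar{\mathcal M}=M_0+wuu^\top$ and $\bar{\mathcal N}=wcu_1u$. The matrix inversion lemma gives

$$\mathbf e_1^\top(\bar{\mathcal M}+\mu I)^{-1}\bar{\mathcal N}=c\,\frac{w\,u_1(Pu)_1}{1+w\,u^\top Pu}\le\frac c2.$$

By (17), $\tilde\Theta_1(\infty)\ge c/2$, whatever the value of $w$.

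*Step 5: Verification of (16).* Every $v\in\mathcal B$ satisfies

$$|c^{-1}v_1+b_iv_i|\le1\quad(i\ge2),\qquad |v_1-b_jv_j|\le\frac1{2c}.$$

Adding the two constraints that involve $v_j$ gives $|v_1|\le1-1/(2c+2)$. Then $|v_i|\le2/a_0$ for $i\ge2$, and

$$\|v\|^2\le1-\frac1{2c+2}+\frac{4(n-1)}{16nc}\le1.$$

Hence $\rho\ge1$.

On the other hand, $\mathcal B$ contains the coordinate ellipsoid with semi-axes $1/(4c)$ and $1/(4cb_i)$, $i\ge2$. Using $m/c^2\le c^2+5+6(n-1)\ln c$ and $n\ge3$, we get

$$
\begin{aligned}
2\ln\frac{\operatorname{vol}\mathbb B}{\operatorname{vol}\mathcal B}
&\le2n\ln(4c)+(n-1)\ln(16nc)+\frac m{c^2}\\
&\le c^2+9n\ln c+n\ln(256n)+5\le c^2+9n\ln(nc).
\end{aligned}
$$

Finally, $\|\Phi\|^2\le8c^2\max_ib_i^2$. By (18),

$$2\ln\sup_t\|\Phi\|\le\ln(128nc^3)+\frac{c^2}{n-2}+6+12\ln c\le\frac{c^2}{n-2}+15\ln(nc).\qquad\blacksquare$$

**Remark 6:** Theorem 4 also holds for the least-squares law $\dot{\hat\Theta}=\ell\Gamma\Phi^\top(\mathcal Y-\Phi\hat\Theta)$. For that law $\hat\Theta=(\bar{\mathcal M}+k_0^{-1}I)^{-1}\bar{\mathcal N}$, so Steps 3 and 4 apply with $\mu=1/k_0$. This covers scalar normalizations, dead zones and residual-dependent weights. The pulses can be stretched in time, so a bound on $\|\dot\Phi\|$ does not remove the obstruction. For a fixed design, amplification by a lightly weighted large regressor appears in [16, Appendix D.4]. Steps 2 and 3 show that no causal rule can avoid such a design.

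### C. The optimal ratio

**Theorem 5:** Let $n\ge3$, $q\ge1$, $K\ge1$ and $0<\varepsilon<1/(n+1)$. Then

$$\frac12\sqrt{K-9n\ln(n\sqrt K)}\ \le\ G_n(K)\ \le\ \frac1{2(1-\varepsilon)^{3/2}}\left(\sqrt{1+\frac{K+2n\ln(1/\varepsilon)}{1-(n+1)\varepsilon}}+\frac1{\sqrt\varepsilon}\right), \tag{21}$$

where the lower bound is asserted when its radicand is at least $9$. Consequently, uniformly in $n\ge3$ and $q$,

$$G_n(K)=\Bigl(\frac12+o(1)\Bigr)\sqrt K\qquad\text{as }\frac K{n\ln n}\to\infty. \tag{22}$$

*Proof:* For the upper bound, apply Theorem 3 with $r^2=\varepsilon\rho_0^2$ and $\rho_1=\infty$. Let $t\to\infty$ and then $t_1\to\infty$. In this limit $\rho_*\to\rho$, and $\beta$ tends to a value at least $1-\varepsilon$.

For the lower bound, take $c^2=K-9n\ln(n\sqrt K)$ in Theorem 4. Since $c\le\sqrt K$, the regressor belongs to $\mathcal F(K)$. Since $\rho\ge\rho_0$, the ratio in (4) is at least $c/2$.

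For (22), choose $\varepsilon=(n^2K)^{-1/3}$. Then $n\varepsilon$ and $(\varepsilon K)^{-1/2}$ both equal $(n/K)^{1/3}$, which tends to zero, while $n\ln(nK)=o(K)$. ∎

**Corollary 2:** Fix $n\ge3$. Let $G_n'(R)$ be defined as in (4), with the supremum taken over regressors of dynamic range at most $R$. As $R\to\infty$,

$$(1-o(1))\sqrt{\frac{(n-2)\ln R}2}\le G_n'(R)\le(1+o(1))\sqrt{\frac{n\ln R}2}.$$

*Proof:* The upper bound is (22) with $K=2n\ln R$. The last condition in (16) allows $c^2=(2-o(1))(n-2)\ln R$, which gives the lower bound. ∎

**Remark 7:** The proof of Theorem 5 switches forgetting off. With $\rho_1=\rho_0$ instead, Theorem 3 bounds the ultimate error by the right-hand side of (21) times $\delta/\rho_0$, and Theorem 2 gives exponential forgetting under PE with $\alpha/T>\rho_0^2$. Theorem 4 is stated in the same unit $\delta/\rho_0$. Thus alertness at this level costs nothing, to leading order, in the worst-case error over $\mathcal F(K)$.

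## VI. Numerical Example

Table II evaluates (21) for $n=3$. Its entries are computed from the formulas and rounded outward; no simulation is involved. The lower bound $1$ comes from Remark 1.

**Table II.** Bounds on the optimal ratio for three parameters

| Regressor class | $\varepsilon$ | Lower bound | Upper bound |
|---|---|---|---|
| Dynamic range at most $10^3$ | 0.05 | 1 | 7.2 |
| Dynamic range at most $10^6$ | 0.05 | 1 | 8.6 |
| $\mathcal F(10^3)$ | 0.04 | 14.8 | 21.2 |
| $\mathcal F(10^6)$ | 0.0025 | 499.9 | 514.5 |

The first two rows give the practical content of the upper bound. Over six decades of dynamic range, the proposed factors stay within a factor of nine of the radius of information. For $q=3$, the factors (5) have an infinite ratio on the same classes. The last two rows involve ranges far beyond physical signals and only illustrate how the two bounds meet.

## VII. Conclusion

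Under finite excitation, bounding the gain and the information matrix of the NBE does not prevent drift. A weight driven by leverage does prevent it, at the expense of one additional matrix state. For three or more parameters, its loss of $(\frac12+o(1))\sqrt K$ relative to the radius of information is asymptotically the smallest possible among deterministic causal scalar factors. The lower bound needs two channels besides the weakly excited one, so the optimal ratio for $n=2$ remains open. Randomized factors and the exact constant in Corollary 2 are also left open.

## References

[1] S. Chen, J. Na, and Y. Huang, "Adaptive parameter estimation under finite excitation," arXiv:2305.12730, 2023.

[2] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[3] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*. Prentice Hall, 1991.

[4] N. Cho, H.-S. Shin, Y. Kim, and A. Tsourdos, "Composite model reference adaptive control with parameter convergence under finite excitation," *IEEE Trans. Autom. Control*, vol. 63, no. 3, 2018.

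[5] R. Ortega, J. G. Romero, and S. Aranovskiy, "A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor," arXiv:2205.00099, 2022.

[6] T. E. Ogri, T. Satharasi, M. Qureshi, K. Volle, and R. Kamalapurkar, "On sparsity and directional forgetting in adaptive control," arXiv:2609.23932, 2026.

[7] R. S. Johnson, A. Saoud, and R. G. Sanfelice, "Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty," arXiv:2611.38237, 2026.

[8] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, no. 6, 1991.

[9] E.-W. Bai, L. Qiu, and R. Tempo, "Unfalsified weighted least squares estimates in set-membership identification," *IEEE Trans. Circuits Syst. I*, vol. 45, no. 1, pp. 41–49, 1998.

[10] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, pp. 363–366, 1960.

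[11] D. P. Woodruff and T. Yasuda, "High-dimensional geometric streaming in polynomial space," in *Proc. FOCS*, 2022, arXiv:2204.03790.

[12] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Streaming algorithms for ellipsoidal approximation of convex polytopes," in *Proc. COLT*, 2022, arXiv:2206.07250.

[13] A. Nikolov, H. Tang, and J. Ullman, "Online matrix factorization, online private query release, and online discrepancy minimization," arXiv:2605.08358, 2026.

[14] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[15] M. L. Buzano, "Generalizzazione della diseguaglianza di Cauchy–Schwarz," *Rend. Sem. Mat. Univ. Politec. Torino*, vol. 31, 1974.

[16] "Beyond least squares: Uniform approximation and the hidden cost of misspecification," arXiv:2612.22499, 2026.
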